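# Strongly Adaptive Online Learning with Delayed Feedback Needs Time Stamps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider strongly adaptive regret in online convex optimization with delayed gradients. The best known bound on an interval contains a boundary term that depends on delays from before the interval, and Jacobsen et al. (2026) ask whether this term is necessary. We show that the answer depends on whether gradients carry time stamps. Suppose that at most $\sigma$ gradients are outstanding and that no delay exceeds $d$. For learners that do not use time stamps, which include theirs, the optimal boundary term against comparators of path length $P$ is

$$\Theta\Big(\min\Big\{d,\ \sqrt{\sigma d\,(P+\log T)}\Big\}\Big)$$

whenever $\operatorname{polylog}T\le\sigma\le d\le T^{0.99}$. The lower bound holds for randomized learners, on an interval where every gradient arrives immediately and no older feedback arrives. The matching algorithm needs no bound on the delays. With time stamps, we remove the boundary term altogether. Finally, a deterministic learner that tags its own queries needs $\log_2\sigma-O(\log\log T)$ bits per tag to remove it, and $\lceil\log_2(\sigma+1)\rceil$ bits suffice.

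## 1 Introduction

In online convex optimization (OCO), a learner picks $w_t$ from a convex set $\mathcal W$ on each of $T$ rounds and pays a convex loss $f_t(w_t)$. In a changing environment, one wants to control

$$R_I(u_{a:b})\triangleq\sum_{t\in I}\big(f_t(w_t)-f_t(u_t)\big)$$

on every interval $I=[a,b]$ and against every comparator sequence. Such *strongly adaptive* guarantees (Daniely et al., 2015) say that the learner's past does not handicap it on $I$.

Delayed feedback complicates this, because gradients from before $I$ may still be outstanding when $I$ begins. Jacobsen et al. (2026) handle delays through a reduction to time-varying movement costs. For unit diameter and unit Lipschitz constant, their Theorem 5.2 gives

$$R_I(u_{a:b})=\widetilde O\Big(\sqrt{(1+P_I)(|I|+d^I_{\rm tot})}+(1+P_I)\big(1+\sigma+d_{\max}^{[1,a]}\big)\Big).\tag{1}$$

Here $P_I$ is the comparator's path length, $d^I_{\rm tot}$ is the delay accumulated inside $I$, and $\sigma$ bounds the number of outstanding gradients. The second term, the *boundary term*, involves the largest delay $d_{\max}^{[1,a]}$ among rounds up to $a$. They leave the following question open:

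> *Must the regret on an interval depend on delays that began before it?*

**Contributions.** The algorithm behind (1) uses only the sum and the number of the gradients that arrive on each round. It never uses their time stamps, that is, the rounds that produced them. We answer the question both without and with this information.

Without time stamps the dependence is necessary, and we determine it up to a constant factor (Theorem 4.1). The lower bound comes from two delay patterns that produce identical feedback. In one, some old gradients are stuck while all new ones arrive at once. In the other, every gradient is late by the same amount. We construct feedback for which any expected gain under the first pattern is an expected loss under the second.

The matching algorithm has regret $O\big(\sqrt{(P_I+\log T)\sum_{t\in I}(1+\lambda_t)}\big)$, where $\lambda_t$ counts the outstanding gradients (Theorem 3.4). This bound has no additive term and needs no knowledge of $\sigma$.

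With time stamps we obtain $O\big(\sqrt{(P_I+\log T)(|I|+d^I_{\rm tot})}\big)$, which involves no delay outside $I$ (Theorem 5.1). For deterministic learners, substantially shorter tags cannot replace unique identifiers (Theorem 5.2).

**Related work.** Time stamps are not needed for static regret over the whole horizon, for either convex losses (Quanrud and Khashabi, 2015) or strongly convex losses (Wan et al., 2022). Wan et al. (2023) prove upper and lower bounds on dynamic regret under delays, and Wan (2025) gives interval bounds in terms of the maximum delay. The reduction to movement costs is due to Qiu et al. (2026). We know of no earlier lower bound on the boundary term.

Our proofs use several known ideas. Block-constant losses appear in the lower bound of Weinberger and Ordentlich (2002). Our logarithmic factor reflects the trade-off between loss and regret studied by Kapralov and Panigrahy (2011). Our aggregation rule builds on Prod with multiple learning rates and confidences (Gaillard et al., 2014), and on Fixed Share (Herbster and Warmuth, 1998). Paying for movement out of earlier gains is central to Daniely and Mansour (2019). Adding the mixture's movement cost to each expert's instantaneous regret follows Jacobsen et al. (2026).

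**Notations.** We write $[n]=\{1,\dots,n\}$ and $[a,b]=\{a,\dots,b\}$. The norm is Euclidean, $\Pi$ is the projection onto $\mathcal W$, and $\log$ is natural. The symbols $O,\Omega,\Theta$ hide absolute constants only, while $\widetilde O$ also hides logarithms.

## 2 Problem Setting

The horizon $T\ge4$ is known. The subgradient $g_t\in\partial f_t(w_t)$ arrives at the end of round $t+d_t$, where $d_t\ge0$. It never arrives if $t+d_t>T$. An *instance* is a sequence of losses and delays fixed before play.

**Assumption 2.1.** The set $\mathcal W$ is compact and convex with diameter $1$, and $\|g_t\|\le1$ for all $t$.

For diameter $D$ and Lipschitz constant $G$, multiply all regret bounds by $GD$ and replace $P_I$ by $P_I/D$.

Let $m_t=\{\tau<t:\tau+d_\tau\ge t\}$ be the set of outstanding rounds, and call $\lambda_t=|m_t|$ the *backlog*. On round $t$, exactly $k_t=\lambda_t+1-\lambda_{t+1}$ gradients arrive, and we denote their sum by $h_t$. A *$(\sigma,d)$-instance* has $\lambda_t\le\sigma$ and $d_t\le d$ for all $t$. Since $\lambda_t\le d$, we take $\sigma\le d$.

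A *stamped* learner receives the arriving pairs $(\tau,g_\tau)$. An *unstamped* learner receives the multiset of arriving gradients, so it still knows $h_t$ and $\lambda_{t+1}$.

For $I=[a,b]$, let $P_I=\sum_{t=a+1}^b\|u_t-u_{t-1}\|$ and $d^I_{\rm tot}=\sum_{t\in I}\min\{d_t,b-t\}$. We compare two measures of the size of $I$:

$$V_I\triangleq|I|+d^I_{\rm tot}=\sum_{t\in I}\big(1+|m_t\cap I|\big),\qquad \Lambda_I\triangleq\sum_{t\in I}(1+\lambda_t).$$

An interval is *clean* if, on each of its rounds $t$, the gradient $g_t$ arrives and no other gradient does. A clean interval has $V_I=|I|$.

## 3 Strong Adaptivity without Time Stamps

We first show that unstamped learners pay for the backlog even on clean intervals. We then give an algorithm whose regret is governed by $\Lambda_I$.

### 3.1 A Lower Bound on Clean Intervals

The lower bounds use $\mathcal W=[-\frac12,\frac12]$ and $f_t(w)=g_tw$. They transfer to every domain in Assumption 2.1 by taking linear losses along a diameter.

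Fix integers $s,K\ge1$ and $N\ge16$ with $K(5N+1)s\le T$. An instance consists of $K$ *periods*, followed by rounds with gradient $0$ and delay $s$. A period has blocks $0,1,\dots,5N$ of $s$ rounds each. Blocks $1,\dots,5N$ form its *window*.

Each period has its own signs $\epsilon\in\{\pm1\}^N$. Put $\epsilon_j=0$ for $j>N$, and define

$$y_0=0,\qquad y_j=\tfrac12(\epsilon_j-y_{j-1})\quad(1\le j\le5N),\qquad y_{5N+1}=0.\tag{2}$$

Then $|y_j|\le1$ and $|y_{5N}|\le16^{-N}$. Each period also has one of two types.

| Type | Gradient in block $j$ | Delay in block $0$ | Delay in the window |
|---|---|---|---|
| Stalled | $y_j$ | $(5N+1)s$ | $0$ |
| Lagged | $y_{j+1}$ | $s$ | $s$ |

Under both types, one gradient equal to $y_j$ arrives on each round of block $j\ge1$. Both types also leave $s$ zero gradients, which arrive one per round just after the period. An unstamped learner therefore cannot tell the types apart. The backlog never exceeds $s$, and the window of a stalled period is clean.

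Apart from the last block, the stalled gradient plus twice the lagged gradient is $y_j+2y_{j+1}=\epsilon_{j+1}$, which the learner has not yet seen. The next lemma uses this to limit what the learner can gain in a stalled window.

**Lemma 3.1.** *Suppose an unstamped learner has $\mathbb E R_{[1,T]}(0)\le R$ on all the instances above, where $R\ge0$. Then there are a period and a choice of the earlier periods with the following property. Let $\ell(\epsilon)$ be the learner's expected loss on the window when this period is stalled with signs $\epsilon$. For uniform $\epsilon$ and every nonempty $E\subseteq\{\pm1\}^N$,*

$$\mathbb E[\ell(\epsilon)\mid\epsilon\in E]\ge-\frac{3R/K+s\,16^{-N}}{\Pr(\epsilon\in E)}.$$

Taking $E$ to be a set of signs on which a comparator gains a lot gives the lower bound.

**Theorem 3.2.** *Under the hypothesis of Lemma 3.1, the following hold for every $L\in[N]$.*

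*(a) On one of the instances, there are a clean interval $I$ of length $5Ns$ and a fixed $u$ with*

$$\mathbb E R_I(u)\ge \frac{s\sqrt{NL}}{24}-3\cdot11^L\,\frac RK.$$

*(b) On one of the instances, there are a clean interval $I$ of length $5Ns$ and a comparator sequence with $P_I\le L-1$ and*

$$\mathbb E R_I(u_{a:b})\ge \frac{s\sqrt{NL}}{24}-\frac{3R}K.$$

Both proofs are in Appendix A. For example, take $N=16$, $L=1$, and $s,K$ of order $\sqrt T$. Every unstamped learner with $R=o(T)$ then has *linear* regret on a clean interval of length $\Theta(\sqrt T)$. All delays in the construction are multiples of $s$, so the theorem also holds for learners that see time stamps modulo $s$.

### 3.2 A Damped Reduction to Movement Costs

The reduction of Qiu et al. (2026) charges the movement cost $c_t\triangleq\lambda_t\|w_t-w_{t-1}\|$, with $c_1=0$. On an interval it also leaves an error of order $\sigma(1+P_I)$. We avoid this error by discounting rounds on which the backlog is large. For an integer scale $M\ge1$, define

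$$\bar\lambda_t=\min\{\lambda_t,M\},\qquad\phi_t=1-\frac{\bar\lambda_t}{M},\qquad q_t=(\bar\lambda_t+1)(\bar\lambda_t+2-\bar\lambda_{t+1}).$$

**Lemma 3.3.** *For all decisions, intervals, comparator sequences and scales $M$,*

$$R_I(u_{a:b})\le\sum_{t\in I}\phi_t\big(\langle h_t,w_t-u_t\rangle+c_t\big)+M(3+P_I)+\frac{4\Lambda_I}{M}.$$

Algorithm 1 runs one expert per scale and uses $\phi_t$ as its confidence. The quantities $\eta,\phi_t,q_t,x_t,Y_t,z_t,r_t,\xi_t$ all depend on $M$, and we suppress this index.

> **Algorithm 1** (Damped aggregation without time stamps)
>
> **Initialize:** Let $J=\lceil\log_2T\rceil+1$. For each $M\in\{1,2,4,\dots,2^{J-1}\}$, set $\eta=1/(40M)$ and $Y_1=1$, and pick $x_1\in\mathcal W$.
>
> **For** $t=1,\dots,T$:
>
> 1. Set $z_t=\eta\phi_tY_t$ and $Z_t=\sum_Mz_t$. Play $w_t=\sum_Mz_tx_t/Z_t$.
> 2. Observe $h_t$ and $\lambda_{t+1}$.
> 3. For each $M$, set $r_t=\langle h_t,w_t-x_t\rangle$ and $\xi_t=\eta\phi_t(r_t+2c_t)-100\eta^2q_t$.
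> 4. For each $M$, update $Y_{t+1}=(1+\xi_t)Y_t+1$ and $x_{t+1}=\Pi(x_t-\eta\phi_th_t)$.

**Theorem 3.4.** *For all delays, intervals and comparator sequences, Algorithm 1 guarantees*

$$R_I(u_{a:b})=O\Big(\sqrt{(P_I+\log T)\,\Lambda_I}\Big).$$

The proofs are in Appendix A. The algorithm uses $O(\log T)$ projections per round and the same feedback as the algorithm behind (1).

## 4 Main Result

We now combine the two bounds. Let $\rho\ge1$, and let $B$ be a nonnegative, nondecreasing function. Both may depend on $\sigma$, $d$ and $T$. A learner has *leading factor $\rho$ and boundary term $B$* if

$$\mathbb E R_I(u_{a:b})\le\rho\sqrt{(1+P_I)V_I}+B(P_I)\tag{3}$$

for every $(\sigma,d)$-instance, interval and comparator sequence. In these terms, (1) has a polylogarithmic leading factor and $B(P)=\widetilde O((1+P)d)$.

**Theorem 4.1.** *There is an absolute constant $C$ such that the following hold for all integers $1\le\sigma\le d\le T$.*

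*(a) Suppose $\sigma\ge C\rho^2$ and $T\ge C\rho^4d$. Every unstamped learner satisfying (3), even a randomized one that knows $\sigma$ and $d$, has*

$$B(P)=\Omega\Big(\min\Big\{d,\sqrt{\sigma d\,\big(P+\log(T/d)\big)}\Big\}\Big)\quad\text{for all }P\ge0.$$

*(b) Algorithm 1 satisfies (3) with $\rho=O(\sqrt{\log T})$ and*

$$B(P)=O\Big(\min\Big\{d,\sqrt{\sigma d\,(P+\log T)}\Big\}\Big).$$

The proof is in Appendix B. The two bounds agree up to a constant when $d\le T^{0.99}$.

In particular, no sharper analysis of the algorithm behind (1) can remove the maximum delay. Neither can a better movement-cost algorithm used in the same reduction. A term linear in $d$ is necessary when $d\le\sigma(P+\log T)$, and the dependence becomes $\sqrt d$ beyond that point. The product $Pd$ in (1) is never needed.

Some condition such as $\sigma\ge C\rho^2$ is required in (a). Since $\Lambda_I\le(1+\sigma)|I|$, Theorem 3.4 gives $B=0$ with $\rho=O(\sqrt{\sigma\log T})$.

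## 5 Applications

We apply the algorithm and the construction to learners that know more about where their feedback comes from. Both proofs are in Appendix C.

### 5.1 Strongly Adaptive Regret with Time Stamps

A stamped learner can start a copy of Algorithm 1 on each round $a$ and withhold all older gradients from it. For that copy, $\Lambda_{[a,b]}$ becomes $V_{[a,b]}$. We combine the copies by treating each outstanding round as if it had been as bad as possible for the copy concerned.

**Theorem 5.1.** *There is a deterministic stamped learner, given only $T$, that guarantees*

$$R_I(u_{a:b})=O\Big(\sqrt{(P_I+\log T)\big(|I|+d^I_{\rm tot}\big)}\Big)$$

*for all delays, intervals and comparator sequences.*

In the example after Theorem 3.2, time stamps thus reduce the regret on the clean interval from $\Omega(\sqrt T)$ to $\widetilde O(T^{1/4})$.

### 5.2 Strongly Adaptive Regret with Short Tags

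One might hope that a few bits suffice to separate old gradients from new ones. Suppose the learner attaches a tag of its choice from $[Q]$ to each decision, and each gradient returns with its tag.

**Theorem 5.2.** *Consider all instances with backlog at most $\sigma$ and otherwise arbitrary delays.*

*(a) With $Q=\sigma+1$ tags, the guarantee of Theorem 5.1 is achievable.*

*(b) Let $\rho\ge1$ and $0\le\sigma,B\le T^{1/4}$. Suppose a deterministic learner with $Q$ tags guarantees $R_I(u)\le\rho\sqrt{V_I}+B$ for all intervals and fixed comparators. Then $Q=\Omega(\sigma/\rho^2)$.*

For polylogarithmic $\rho$, unique identifiers are therefore optimal to within $O(\log\log T)$ bits.

## 6 Discussion

The boundary term of Jacobsen et al. (2026) is unavoidable with the feedback their reduction uses, and it disappears with time stamps.

Several questions remain. Theorem 4.1 leaves a gap between $\log(T/d)$ and $\log T$ when $d$ is close to $T$. Our algorithms use the horizon, and the stamped one runs up to $T$ copies of Algorithm 1, so an efficient anytime version would be useful. Finally, Theorem 5.2(b) does not cover random tags that are hidden from the environment, and much shorter tags may suffice in that setting.

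## A Proofs for Section 3 (Strong Adaptivity without Time Stamps)

### A.1 Proof of Lemma 3.1

The losses are linear, so the feedback on a fixed instance does not depend on the decisions. Replacing each decision by its mean preserves every expected regret. We may therefore assume the learner is deterministic.

Build an instance period by period, each time choosing the type and signs that maximize the learner's loss in that period. The total loss is $R_{[1,T]}(0)\le R$. In some period, the maximum is thus at most $\Gamma\triangleq R/K$. Fix this period and the choices before it.

Let $X_j$ be the sum of the decisions in block $j$. It is the same under both types, depends only on $\epsilon_1,\dots,\epsilon_j$, and satisfies $|X_j|\le s/2$. The stalled and lagged losses are

$$\ell=\sum_{j=0}^{5N}y_jX_j,\qquad \ell'=\sum_{j=0}^{5N}y_{j+1}X_j.$$

Both are at most $\Gamma$ for every $\epsilon$. Since $y_0=0$, the first is also the loss on the window. By (2),

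$$\ell+2\ell'=\sum_{j=0}^{N-1}\epsilon_{j+1}X_j+y_{5N}X_{5N}.$$

The sum has mean zero, so $\mathbb E\ell\ge-2\Gamma-s16^{-N}$. Hence $\Gamma-\ell$ is nonnegative and has mean at most $3\Gamma+s16^{-N}$. It follows that

$$\mathbb E[-\ell\mid E]\le\mathbb E[\Gamma-\ell\mid E]\le\frac{3\Gamma+s16^{-N}}{\Pr(E)}.\qquad\blacksquare$$

### A.2 Proof of Theorem 3.2

A linear combination $F$ of independent uniform signs with variance $v^2>0$ is symmetric and has $\mathbb EF^4\le3v^4$. The Hölder and Paley–Zygmund inequalities give

$$\mathbb E|F|\ge\frac v{\sqrt3}\ge\frac v2,\qquad\Pr\Big(F\ge\frac v2\Big)\ge\frac12\cdot\frac{(3/4)^2}{3}>\frac1{11}.\tag{4}$$

By (2), $y_j=\frac12\sum_{i\le j}(-\frac12)^{j-i}\epsilon_i$ for $j\le5N$. Consider a sum of consecutive terms $y_j$ whose range contains $i\le N$. The coefficient of $\epsilon_i$ in it is $\frac13(1-(-\frac12)^r)\ge\frac14$, for some $r\ge1$.

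Split $[N]$ into $L$ groups of consecutive indices, each of size at least $N/(2L)$. Put $v_0=\sqrt{N/(32L)}$.

For (a), write $\sum_jy_j=F_1+\dots+F_L$, where $F_i$ collects the terms whose signs lie in group $i$. These variables are independent, and each has variance at least $v_0^2$. Let $E$ be the event that every $F_i\ge v_0/2$. By (4), $\Pr(E)\ge11^{-L}$. On $E$, the comparator $u=-\frac12$ has window loss at most

$$-\frac{sLv_0}{4}\le-\frac{s\sqrt{NL}}{23}.$$

By Lemma 3.1, some $\epsilon\in E$ gives regret at least

$$\frac{s\sqrt{NL}}{23}-11^L\Big(\frac{3R}K+s16^{-N}\Big).$$

Since $L\le N$ and $N\ge16$, we have $11^L16^{-N}\le0.003\le\sqrt{NL}\,(\frac1{23}-\frac1{24})$. This proves (a). The later periods can be chosen arbitrarily.

For (b), add blocks $N+1,\dots,5N$ to the last group. Let $F_i'$ be the sum of $y_j$ over group $i$, which again has variance at least $v_0^2$. On the blocks of group $i$, let the comparator be $-\frac12\operatorname{sign}F_i'$. Its path length is at most $L-1$. By (4), its expected loss is

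$$-\frac s2\sum_i\mathbb E|F_i'|\le-\frac{sLv_0}{4}.$$

Apply Lemma 3.1 with $E=\{\pm1\}^N$ and conclude as before. $\blacksquare$

### A.3 Proof of Lemma 3.3

We first record four facts about a scale $M$:

$$\phi_t\lambda_t\le M/4,\tag{5}$$

$$\phi_t>0\ \Longrightarrow\ k_t+\lambda_{t+1}\le M\ \text{ and }\ k_t(k_t+\lambda_{t+1})\le q_t,\tag{6}$$

$$\lambda_{t+1}|\phi_{t+1}-\phi_t|\le q_t/M,\tag{7}$$

$$0\le q_t\le6M^2,\qquad\sum_{t\in I}q_t\le3\Lambda_I+M^2.\tag{8}$$

Put $\bar k_t=\bar\lambda_t+1-\bar\lambda_{t+1}\ge0$, so that $q_t=(\bar\lambda_t+1)(\bar k_t+1)$.

- Fact (5) follows from $\lambda(1-\lambda/M)\le M/4$.
- For (6), $\phi_t>0$ implies $k_t+\lambda_{t+1}=\lambda_t+1\le M$, and so $\bar k_t=k_t$.
- For (7), if $\lambda_{t+1}>M$ then $\phi_t=\phi_{t+1}=0$. Otherwise $\lambda_{t+1}\le\bar\lambda_t+1$ and $M|\phi_{t+1}-\phi_t|=|\bar k_t-1|$.
- For (8), we have $q_t\le(M+1)(M+2)$. Also $\bar k_t(\bar\lambda_t+1)\le(\bar\lambda_t+1)^2-\bar\lambda_{t+1}^2$. Thus $q_t\le3(\lambda_t+1)+\bar\lambda_t^2-\bar\lambda_{t+1}^2$, and the squares telescope.

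Let $v_t=\phi_t(w_t-u_t)$. By convexity and $1-\phi_t\le\lambda_t/M$,

$$R_I(u_{a:b})\le\sum_{t\in I}\langle g_t,v_t\rangle+\frac{\Lambda_I}M.$$

The vector $S_t=\sum_{\tau\in m_t}g_\tau$ satisfies $\|S_t\|\le\lambda_t$ and $g_t-h_t=S_{t+1}-S_t$. Summation by parts gives

$$\sum_{t\in I}\langle g_t-h_t,v_t\rangle\le\lambda_{b+1}\phi_b+\lambda_a\phi_a+\sum_{t=a+1}^b\lambda_t\|v_t-v_{t-1}\|.$$

By (5) and (6), the first two terms total at most $2M$. By (5) and (7),

$$\lambda_t\|v_t-v_{t-1}\|\le\phi_tc_t+\frac M4\|u_t-u_{t-1}\|+\frac{q_{t-1}}M.$$

Summing and applying (8) proves the lemma. $\blacksquare$

### A.4 Proof of Theorem 3.4

Since $|r_t|\le k_t$ and $c_t\le\lambda_t$, facts (5), (6) and (8) give

$$\eta\phi_t|r_t|\le\tfrac1{40},\qquad \eta\phi_tc_t\le\eta\phi_t\lambda_t\le\tfrac1{160},\qquad100\eta^2q_t\le\tfrac38.\tag{9}$$

Hence $\xi_t\ge-\frac12$ and $Y_t\ge1$. The largest scale has $\phi_t>0$ for all $t\le T$. So $Z_t>0$, and the algorithm is well defined.

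**Step 1: the movement of the mixture.** Since $\sum_Mz_t(x_t-w_t)=0$,

$$Z_{t+1}(w_{t+1}-w_t)=\sum_M(z_{t+1}-z_t)(x_{t+1}-w_t)+\sum_Mz_t(x_{t+1}-x_t).$$

Here $z_{t+1}-z_t=\eta(\phi_{t+1}-\phi_t)Y_t+\eta\phi_{t+1}(\xi_tY_t+1)$. Take norms and multiply by $\lambda_{t+1}$. By (6), (7) and (9), the three resulting terms for each scale satisfy

$$\begin{aligned}
\lambda_{t+1}\eta|\phi_{t+1}-\phi_t|Y_t&\le40\eta^2q_tY_t,\\
\lambda_{t+1}\eta\phi_{t+1}\big(|\xi_t|Y_t+1\big)&\le\eta^2q_tY_t+\tfrac1{160}\big(2z_tc_t+100\eta^2q_tY_t+1\big),\\
\lambda_{t+1}z_t\|x_{t+1}-x_t\|&\le\eta^2q_tY_t.
\end{aligned}$$

With $U_t=\sum_M\eta^2q_tY_t$, this gives $Z_{t+1}c_{t+1}\le43U_t+\frac1{80}Z_tc_t+\frac J{160}$. Summing over $t<b$ and using $c_1=0$, we obtain

$$\sum_{t\le b}Z_tc_t\le50\sum_{t\le b}U_t+\frac{Jb}2.\tag{10}$$

**Step 2: the total weight.** Since $\sum_Mz_tr_t=0$, the update of $Y_t$ gives

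$$\sum_MY_{t+1}-\sum_MY_t=2Z_tc_t-100U_t+J.$$

By (10), $\sum_MY_{b+1}\le J+2Jb\le3JT$.

**Step 3: the regret to one scale.** Fix $M$. We have $Y_a\ge1$, and $\log(1+\xi)\ge\xi-\xi^2$ for $\xi\ge-\frac12$. Hence

$$\sum_{t\in I}(\xi_t-\xi_t^2)\le\log(3JT).$$

By (6) and (9),

$$\xi_t^2\le3\big((\eta\phi_tr_t)^2+(2\eta\phi_tc_t)^2+(100\eta^2q_t)^2\big)\le116\eta^2q_t+\eta\phi_tc_t.$$

Therefore

$$\sum_{t\in I}\phi_t(r_t+c_t)\le\frac{\log(3JT)}\eta+216\eta\sum_{t\in I}q_t.\tag{11}$$

**Step 4: the regret of that scale.** The projected gradient step and (6) give

$$2\eta\phi_t\langle h_t,x_t-u_t\rangle\le\|x_t-u_t\|^2-\|x_{t+1}-u_t\|^2+\eta^2q_t.$$

Also $\|x_{t+1}-u_{t+1}\|^2-\|x_{t+1}-u_t\|^2\le2\|u_{t+1}-u_t\|$. Thus

$$\sum_{t\in I}\phi_t\langle h_t,x_t-u_t\rangle\le\frac{1+2P_I}{2\eta}+\frac\eta2\sum_{t\in I}q_t.\tag{12}$$

Substituting (11), (12) and (8) into Lemma 3.3 shows that, for every scale in the grid,

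$$R_I(u_{a:b})=O\big(M(P_I+\log T)+\Lambda_I/M\big).$$

Let $M^*=\sqrt{\Lambda_I/(P_I+\log T)}\le T$. If $M^*\ge1$, take a scale within a factor of $2$ of $M^*$. Otherwise, $R_I\le|I|\le\Lambda_I\le\sqrt{\Lambda_I(P_I+\log T)}$. $\blacksquare$

## B Proofs for Section 4 (Main Result)

**Proof of Theorem 4.1(a).** Take $C\ge100$, and set

$$\kappa=T/d,\qquad s=\lfloor\sigma/100\rfloor,\qquad N=\lfloor d/(6s)\rfloor,\qquad K=\lfloor\kappa\rfloor.$$

Then $N\ge16$ and $(5N+1)s\le d$, so the instances of Section 3.1 are $(\sigma,d)$-instances. Moreover $s\ge\sigma/200$ and $N\ge d/(7s)$, which give

$$\frac{s\sqrt{NL}}{24}\ge\frac{\sqrt{\sigma dL}}{1000},\qquad \sigma N\ge d.$$

Since $V_{[1,T]}\le2\sigma T$, guarantee (3) lets us take $R=\rho\sqrt{2\sigma T}+B(0)$. As $\rho\le\kappa^{1/4}$, $K\ge\kappa/2$ and $B(0)\le B(P)$,

$$\frac RK\le3\kappa^{-1/4}\sqrt{\sigma d}+\frac{2B(P)}\kappa.$$

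Apply Theorem 3.2(a) with $L_1=\min\{N,\lfloor\frac18\log_{11}\kappa\rfloor\}$, which is at least $1$ for large $C$. Apply Theorem 3.2(b) with $L_2=\min\{N,\lfloor P\rfloor+1\}$. In each case the clean interval has $V_I\le d$ and $P_I\le\min\{P,L-1\}$. Comparing with (3), we obtain for both $L\in\{L_1,L_2\}$ that

$$\rho\sqrt{Ld}+B(P)\ge\frac{\sqrt{\sigma dL}}{1000}-9\kappa^{-1/8}\sqrt{\sigma d}-6\kappa^{-7/8}B(P).$$

We have $\rho\le\sqrt{\sigma/C}$ and $\kappa\ge C$. For a sufficiently large absolute constant $C$, this implies $B(P)\ge\sqrt{\sigma dL}/4000$. The claim follows from $\max\{L_1,L_2\}=\Omega(\min\{N,P+\log\kappa\})$ and $\sigma N\ge d$. $\blacksquare$

**Proof of Theorem 4.1(b).** At most $\sigma$ rounds before $a$ are outstanding during $I$, each for at most $d$ rounds. Hence $\Lambda_I\le V_I+\sigma d$, and Theorem 3.4 gives

$$R_I=O\Big(\sqrt{(P_I+\log T)V_I}+\sqrt{\sigma d(P_I+\log T)}\Big).$$

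Alternatively, bound the regret of the first $d$ rounds of $I$ by $d$. On the remaining interval $I'$, if it is nonempty, we have $m_t\subseteq I$. So $\Lambda_{I'}\le V_I$, and

$$R_I\le d+O\Big(\sqrt{(P_I+\log T)V_I}\Big).$$

Take the smaller bound and use $P_I+\log T\le(1+P_I)\log T$. $\blacksquare$

## C Proofs for Section 5 (Applications)

### C.1 Proof of Theorem 5.1

On each round $a$, start a copy of Algorithm 1 on the linear losses $\langle g_\tau,\cdot\rangle$, $\tau\ge a$, with their actual delays. Let $x^a_t$ be its decision and $\mu_t^a=|m_t\cap[a,t]|$ its backlog. Put $r^a_t=\langle g_t,w_t-x_t^a\rangle\in[-1,1]$. For $a\le t$ and $\eta\in\{2^{-1},\dots,2^{-J}\}$, define

$$W_t^{a,\eta}=\exp\Big(\sum_{\tau=a}^{t-1}\big(\eta r_\tau^a-\eta^2(1+2\mu_\tau^a)\big)\Big).$$

Let $\widehat W_t^{a,\eta}$ be the same expression with $r^a_\tau$ replaced by $-1$ for each $\tau\in m_t$. A stamped learner can compute it. The learner plays the average of the points $x_t^a$ with weights proportional to $\eta\widehat W_t^{a,\eta}$, so that

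$$\sum_{a\le t}\sum_\eta\eta\widehat W_t^{a,\eta}r_t^a=0.\tag{13}$$

Fix $(a,\eta)$ and drop the superscripts. The ratio $\theta=\widehat W_t/W_t$ lies in $[e^{-2\eta\mu_t},1]$, so $0\le1-\theta\le2\eta\mu_t$. Therefore

$$\log(1+\eta\theta r_t)\ge\eta\theta r_t-\eta^2\ge\eta r_t-\eta^2(1+2\mu_t).$$

This says that $W_{t+1}\le W_t+\eta\widehat W_tr_t$. By (13), the total weight can grow only through the $J$ new pairs added on each round. Hence $W_{b+1}^{a,\eta}\le JT$, and for $I=[a,b]$,

$$\sum_{t\in I}r_t^a\le\frac{\log(JT)}\eta+2\eta V_I.$$

If $V_I\ge4\log T$, the grid contains an $\eta$ within a factor of $2$ of $\sqrt{\log T/V_I}$. Otherwise, use $\sum_{t\in I}r_t^a\le V_I$. In both cases the sum is $O(\sqrt{V_I\log T})$.

Finally, $\sum_{t\in I}(1+\mu^a_t)=V_I$. Theorem 3.4 applied to copy $a$ thus gives

$$\sum_{t\in I}\langle g_t,x_t^a-u_t\rangle=O\Big(\sqrt{(P_I+\log T)V_I}\Big).$$

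Adding the two bounds and using convexity proves the theorem. $\blacksquare$

### C.2 Proof of Theorem 5.2

For (a), always choose a tag that no outstanding gradient carries. Each returned tag then identifies its round.

For (b), we may assume $Q\le\sigma$. Set

$$s=\lfloor\sigma/Q\rfloor,\qquad N=\lceil\sqrt T/s\rceil,\qquad n=Ns,\qquad K=\lfloor T/n\rfloor.$$

Then $\sqrt T\le n\le2\sqrt T$ and $K\ge\sqrt T/4$. We use the first $Kn$ rounds, split into $K$ windows of length $n$. Later rounds have gradient $0$ and delay $0$.

**Two instances.** Split the uses of each tag $i$ into blocks $0,1,2,\dots$ of $s$ uses each. Let $y^i_0=0$ and $y^i_j=\frac12(\epsilon^i_j-y^i_{j-1})$, where all signs are independent and uniform. Consider a round in block $j$ of tag $i$.

- In the *stalled* instance its gradient is $g_t=y_j^i$. It arrives at once if $j\ge1$, and never if $j=0$.
- In the *lagged* instance its gradient is $g_t'=y^i_{j+1}$. It arrives on the round of the $s$-th subsequent use of tag $i$, if that round is among the first $Kn$, and otherwise never.

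In both instances, the round returns $(i,y_j^i)$ if $j\ge1$ and nothing if $j=0$. The learner therefore chooses the same decisions and tags in both. Because it is deterministic, the signs fix both instances in advance. Both have backlog at most $sQ\le\sigma$.

On a round in block $j$ of tag $i$, we have $g_t+2g_t'=\epsilon^i_{j+1}$. This sign has not yet affected the feedback, so $\mathbb E[(g_t+2g'_t)w_t]=0$. The lagged loss is at most $R\triangleq\rho\sqrt{2\sigma T}+B$. Hence

$$\mathbb E\sum_tg_tw_t\ge-2R.\tag{14}$$

**The comparator's gain.** Fix a window $I$. Let $\mathcal B$ be the set of blocks $(i,j)$ with $j\ge1$ that begin in $I$. We make three estimates.

1. Each tag has at most two blocks cut by the ends of $I$. So $\big|\sum_{t\in I}g_t-s\sum_{\mathcal B}y^i_j\big|\le2sQ$.
2. Summing the recursion for each tag gives $\big|3\sum_{\mathcal B}y_j^i-\sum_{\mathcal B}\epsilon_j^i\big|\le2Q$.
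3. A tag used $n_i$ times in $I$ begins between $n_i/s-1$ and $n_i/s+1$ blocks there. At most one of these is block $0$. So $\big||\mathcal B|-N\big|\le2Q$.

List the signs of $\mathcal B$ in the order in which their blocks begin, and continue the list with fresh independent signs. Each sign is uniform given the history before its block begins, so the list is i.i.d. By (4), the sum of its first $N$ entries has expected absolute value at least $\sqrt N/2$. The three estimates now give

$$\mathbb E\Big|\sum_{t\in I}g_t\Big|\ge\frac s3\Big(\frac{\sqrt N}2-4Q\Big)-2sQ\ge\frac{\sqrt{sn}}6-4\sigma.\tag{15}$$

**Conclusion.** In the stalled instance, $\max_uR_I(u)=\sum_{t\in I}g_tw_t+\frac12\big|\sum_{t\in I}g_t\big|$. By (14) and (15), the expected sum of these maxima over all windows is at least $K(\sqrt{sn}/12-2\sigma)-2R$.

At most $\sigma$ windows contain a round whose gradient never arrives, and each has regret at most $n$. Every other window is clean and has regret at most $\rho\sqrt n+B$. Therefore

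$$\frac{\sqrt{sn}}{12}\le\rho\sqrt n+B+2\sigma+\frac{2R+\sigma n}K\le32\rho\sqrt n.$$

The last step uses $\sigma,B\le T^{1/4}\le\sqrt n$ and the bounds on $n$ and $K$. Hence $\sigma/Q\le2s=O(\rho^2)$. $\blacksquare$
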